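\documentclass[amsmath,amssymb,prl]{revtex4}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Average Number of Bethe States and Supersymmetry Breaking in Diluted Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We count the exact solutions of the Bethe (belief propagation) equations of an Ising spin glass on a random regular graph. The couplings and fields are bounded i.i.d.\ variables plus a noise of fixed, arbitrarily small strength, uniform on the couplings and two-sided exponential on the fields. Suppose that replica symmetry is broken, or that every replica symmetric solution is de Almeida--Thouless unstable. We prove that the number of solutions of a typical sample, averaged over the noise alone, is then exponentially large. For symmetric couplings in zero field this covers every temperature below the critical one, for all weak enough noise. We also prove that at every positive temperature the annealed complexity exists and is given by a solution of a closed cavity equation for the density of states in an external field. This is the diluted counterpart of the method of Cavagna, Giardina and Parisi. Whenever the complexity is positive, that solution violates the supersymmetric Ward identity. We do not remove the average over the noise.
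\end{abstract}

\maketitle

A mean-field system may be called glassy for two reasons. One is thermodynamic: its Gibbs measure splits into several states. The other is geometric: its mean-field equations have exponentially many solutions. It is customary to pass from the first property to the second, but the step is far from obvious. A handful of states can carry almost all of the Gibbs measure, and these states are only known to solve the equations approximately.

In the Sherrington-Kirkpatrick model the growth rate of the number of solutions, or complexity, was computed by Bray and Moore \cite{bm}. Their solution breaks a supersymmetry, whose Ward identity is the fluctuation-dissipation relation summed over the states \cite{abm}. Cavagna, Giardina and Parisi \cite{cgp} explained what this means for the cavity method. A new spin creates and destroys states, so the recursion closes only for the density of states {\it as a function of an external field}. They named diluted systems as the next application. Rizzo \cite{rizzo} proposed a different, also non-rigorous, theory of the complexity of the Bethe lattice spin glass \cite{mp}, in which each cavity field is accompanied by a component of a soft mode.

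Rigorous work on the complexity of such equations has dealt with fully connected models \cite{fmm,bcg,boursier}. On random regular graphs, Coja-Oghlan and Perkins \cite{cop} decomposed the Gibbs measure into a slowly diverging number of approximate solutions. Watanabe \cite{watanabe} studied the exact solutions on a given finite graph by algebraic methods. To our knowledge, neither the existence of the complexity of the Bethe lattice spin glass nor its positivity has been proved, even in the annealed sense.

In this work we prove both, for disorder that contains a small continuous component. Positivity is obtained without solving any saddle point equation. We show that if the number of solutions is subexponential, then the equilibrium states must be locally typical for the measure that counts solutions. This determines how they are correlated with a single coupling. Boltzmann reweighting determines the same correlation, and the two answers agree only if there is a single state. We then show that the idea of \cite{cgp} gives the annealed complexity exactly, and that positive complexity is incompatible with the Ward identity.

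Let $G$ be a uniformly random simple $d$-regular graph on $N$ vertices, with $d\ge3$ and $dN$ even. Its edges carry bounded i.i.d.\ couplings $\bar J_e$ and its vertices bounded i.i.d.\ fields $\bar h_i$. The temperature is absorbed in these variables, and we call $\cS=(G,\bar J,\bar h)$ the {\it sample}. We fix $\delta>0$ and set
\beq
J_e=\bar J_e+\delta\xi_e,\qquad h_i=\bar h_i+\delta g_i .
\eeq
The {\it noise} consists of the $\xi_e$, uniform on $[-1,1]$, and the $g_i$, with density $e^{-|g|}/2$. All these variables are independent. We write $P$ for the law of $J_e$, $p$ for the density of $\delta g_i$, and $\bar p$ for the density of $h_i$. Both $\log p$ and $\log\bar p$ are $1/\delta$-Lipschitz. The Gibbs measure is $\mu(\sigma)\propto\exp(\sum_{ij\in G}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i)$. The Bethe equations are
\beq
x_{i\to j}=h_i+\sum_{k\sim i,\ k\ne j}u(J_{ik},x_{k\to i}),\qquad u(J,x)=\tanh^{-1}(\tanh J\tanh x).
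\label{bp}
\eeq
Their solutions are the stationary points of the Bethe free energy, and we call them {\it Bethe states}. Let $\cN$ be their number, which is at least one by Brouwer's theorem. Let
\beq
K=\E[\,\cN\mid\cS\,]
\eeq
be its average over the noise alone. We write $u'=\partial_xu$ and note that $|u'|\le\tau=\tanh(\sup|J|)<1$. Unless stated otherwise, the constants $c,C$ depend only on $d$, $\delta$ and the laws of $\bar J$ and $\bar h$.

The standard cavity method takes the fields entering a site to be independent. A {\it replica symmetric solution} is a law $\pi$ such that $h+\sum_{k=1}^{d-1}u(J_k,x_k)$ has law $\pi$ when the $x_k$ do, all variables being independent. Along a path the fields then form the chain $x_j=u(J_j,x_{j-1})+s_j$. Here $x_0$ has law $\pi$, and the $s_j$ are independent copies of $h+\sum_{k=1}^{d-2}u(J_k,x_k)$. Put
\beq
Y_n=\prod_{j=1}^nu'(J_j,x_{j-1}),\qquad a_n=(d-1)^n\,\E Y_n^2,\qquad \lambda(\pi)=\lim_n a_n^{1/n}.
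\label{at}
\eeq
We check below that the limit exists. The solution is de Almeida--Thouless unstable if $\lambda(\pi)>1$ \cite{at}.

\medskip\noindent{\bf Theorem 1.} {\it Fix $\delta>0$, and suppose that one of the following holds for the model with couplings $J$ and fields $h$:

(i) replica symmetry is broken, in the sense that $\liminf_N N^{-2}\sum_{i,j}\E\Cov_\mu(\sigma_i,\sigma_j)^2>0$;

(ii) every replica symmetric solution has $\lambda(\pi)>1$.

\noindent Then there is $c>0$ such that $K\ge e^{cN}$ with probability tending to one.

If $\bar J$ is symmetric, $\bar h=0$ and $(d-1)\E\tanh^2\bar J>1$, then (ii) holds for all sufficiently small $\delta>0$.}
\medskip

For $\bar J=\pm\beta$, the last condition is the whole low-temperature phase $(d-1)\tanh^2\beta>1$.

To formulate the generalized cavity method we use the total fields $\theta_i=\tanh^{-1}m_i$, and we write $v_i=1-m_i^2$. Given $J,\theta,\theta'$, the equations $\theta=x+u(J,x')$ and $\theta'=x'+u(J,x)$ have a unique solution, by contraction. Set $U(J;\theta,\theta')=u(J,x')$. Let $Q_J(\sigma,\sigma')\propto e^{J\sigma\sigma'+x\sigma+x'\sigma'}$ be the corresponding law of two spins, and let $r=r(J;\theta,\theta')$ be its correlation coefficient. Then $r^2=u'(J,x)u'(J,x')\le\tau^2$. The function $U$ is bounded, together with its first two derivatives in $(\theta,\theta')$, and $r$ is Lipschitz in $(\theta,\theta')$. With $U_{ij}=U(J_{ij};\theta_i,\theta_j)$, equations (\ref{bp}) are equivalent to
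\beq
E_i(\theta,J)\equiv\theta_i-\sum_{j\sim i}U_{ij}=h_i,\qquad i=1,\dots,N.
\label{E}
\eeq

We describe a cavity site by its total field $\theta$ and its response $\partial\theta/\partial h=1-b$. Following \cite{cgp}, the unknown is the density of states when an extra field $y$ acts on the site,
\[
\Psi(d\theta,db\,|\,y)=R(\theta,b,y)\,\Psi_0(d\theta,db).
\]
Here $\Psi_0$ is a probability on $\mathbb R\times[0,1)$, $R(\theta,b,0)=1$, and $\log R$ is $1/\delta$-Lipschitz in $y$. This form allows $y$ to depend on the integration variables. Joining $n$ cavity sites to a new site produces the measure
\beq
d\cM_n^y=\bar p\Big(\theta-y-\sum_{k=1}^nU(J_k;\theta,\theta_k)\Big)\frac{d\theta}{1-b}\,\prod_{k=1}^n\frac{1-r_k^2b_k}{1-r_k^2}\,P(dJ_k)\,\Psi\big(d\theta_k,db_k\,|\,U(J_k;\theta_k,\theta)\big),
\label{M}
\eeq
where $r_k=r(J_k;\theta,\theta_k)$ and
\beq
\frac1{1-b}=1+\sum_{k=1}^n\frac{r_k^2b_k}{1-r_k^2b_k}.
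\label{b}
\eeq
The {\it generalized cavity equation} asks that, for a constant $z$ and all $y$,
\beq
z\,\Psi(\,\cdot\,|\,y)=\text{the image of }\cM_{d-1}^y\text{ under }(\theta,b).
\label{cavity}
\eeq
Let $Z_v$ be the total mass of $\cM_d^0$, and let
\beq
Z_e=\int\frac{1-r^2bb'}{1-r^2}\,P(dJ)\,\Psi\big(d\theta,db\,|\,U(J;\theta,\theta')\big)\,\Psi\big(d\theta',db'\,|\,U(J;\theta',\theta)\big).
\label{Ze}
\eeq
The supersymmetric Ward identity says that the field moves the states without creating or destroying any. For all bounded $C^1$ functions $\varphi$ with bounded derivative, and all $y$, it reads
\beq
\frac{d}{dy}\int\varphi(\theta)\,\Psi(d\theta,db\,|\,y)=\int\varphi'(\theta)\,(1-b)\,\Psi(d\theta,db\,|\,y).
\label{ward}
\eeq
For $\varphi=\tanh$ this is the single-site form of Eq.~(1) of \cite{cgp}. A replica symmetric solution, with density $\pi$, gives a solution of both (\ref{cavity}) and (\ref{ward}): take $b=0$ and the density $\pi(\theta-y)$.

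\medskip\noindent{\bf Theorem 2.} {\it For every $\delta>0$ the annealed complexity $\Sigma=\lim_NN^{-1}\log\E\cN$ exists, and (\ref{cavity}) has a solution for which
\beq
\Sigma=\log Z_v-\frac d2\log Z_e .
\label{sigma}
\eeq
Every solution of (\ref{cavity}) that satisfies (\ref{ward}) has $Z_v=Z_e=1$. Hence, whenever $\Sigma>0$, and in particular under (i) or (ii), every solution satisfying (\ref{sigma}) violates the Ward identity.}
\medskip

Both proofs start from the Kac-Rice formula. Differentiation gives $\partial U_{ij}/\partial\theta_i=-r^2/(1-r^2)$ and $\partial U_{ij}/\partial\theta_j=r\sqrt{v_j/v_i}/(1-r^2)$. The Jacobian of (\ref{E}) is therefore $A=V^{-1/2}HV^{1/2}$, where $V=\mathrm{diag}(v_i)$ and $H$ is the Bethe Hessian \cite{wf},
\beq
H=I+\sum_eH_e,\qquad H_e=\frac1{1-r_e^2}\begin{pmatrix}r_e^2&-r_e\\-r_e&r_e^2\end{pmatrix}\ \text{ on the two ends of }e.
\eeq
Its norm is bounded by a constant. By the area formula,
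\beq
K=\int w\,|\det H|\,d\theta\,dJ,\qquad w=\prod_e\frac{{\bf 1}\{|J_e-\bar J_e|\le\delta\}}{2\delta}\,\prod_ip(E_i-\bar h_i).
\label{kr}
\eeq
For $\eta>0$ choose a $C^1$ function $f_\eta$ with $f_\eta(t)=\log(t+\eta)$ for $t\ge0$, and with $\log(|t|+\eta/2)\le f_\eta(t)\le\log(|t|+\eta)$ for all $t$. Let $K_\eta$ be the integral (\ref{kr}) with $\exp\tr f_\eta(H)$ in place of $|\det H|$. We must first show that this regularization is harmless. The difficulty is that no parameter of the model shifts the diagonal of $H$ alone, and $dH_e/dr_e$ has no definite sign.

\medskip\noindent{\bf Lemma 1.} {\it For every sample and all small $\eta$, we have $K\le K_\eta\le K\exp(C\eta^{1/4}N)$.}
\medskip

\noindent{\it Proof.} The first inequality is clear. For the second, fix $\theta$ and vary one coupling. The correlation $\chi=Q_J(\sigma\sigma')$ satisfies $dJ/d\chi=\frac1{16}\sum_{\sigma,\sigma'}Q_J(\sigma,\sigma')^{-1}$, and $Q_J/Q_0$ is bounded above and below. So $dr/dJ$ varies with $J$ by at most a constant factor, uniformly in $\theta$. Since $r=0$ at $J=0$, the values of $r$ allowed by $|J-\bar J|\le\delta$ fill an interval of length at least $c|r|$. Every quadratic polynomial $q$ thus satisfies
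\beq
|rq'(r)|+|r^2q''(r)|\le C\sup|q|,\qquad \sup|q|\le\frac{C}{2\delta}\int|q|\,dJ,
\label{quad}
\eeq
where the supremum and the integral run over the allowed values.

Let $\Delta_S$ be the minor of $H$ with the rows and columns in $S$ deleted. Since $\det H_e=-r_e^2/(1-r_e^2)$, the function $(1-r_e^2)\Delta_S$ is a quadratic polynomial in $r_e$. We claim that
\beq
\max_{i\notin S}|\Delta_{S\cup i}(J)|\le C\sup_{J'}|\Delta_S(J')|,
\label{minor}
\eeq
where $J'$ runs over the allowed couplings that differ from $J$ on at most one edge.

The minor $\Delta_S$ is analytic in $\theta$ and tends to one when all $\theta_i\to\infty$. By continuity we may therefore assume $\Delta_S(J)\ne0$. Let $\Gamma$ be the inverse of the corresponding submatrix, extended by zeros, so that $\Gamma_{ii}=\Delta_{S\cup i}/\Delta_S$. Choose $i$ to maximize $|\Gamma_{ii}|$. Put $B=\sup_{J'}|\Delta_S(J')/\Delta_S(J)|\ge1$ and $\epsilon=B/|\Gamma_{ii}|$. We show that $\epsilon$ cannot be small. For an edge $e=ij$, let $\Gamma_e$ be the $2\times2$ block of $\Gamma$. Then
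\[
\frac{r\,\partial_r\Delta_S}{\Delta_S}=\frac{2\,[\,r^2\Gamma_{ii}+r^2\Gamma_{jj}-(1+r^2)\,r\Gamma_{ij}\,]}{(1-r^2)^2},\qquad
\frac{r^2\partial_r^2\Delta_S}{\Delta_S}=r^2\tr(\Gamma_eH_e'')-\frac{2r^2\det\Gamma_e}{(1-r^2)^2}.
\]
Both quantities are $O(B)$ by (\ref{quad}). Set $\alpha_j=r^2\Gamma_{jj}/\Gamma_{ii}$ and $\gamma_j=r\Gamma_{ij}/\Gamma_{ii}$, so that $|\alpha_j|\le r^2$. The first identity gives
\[
r^2+\alpha_j-(1+r^2)\gamma_j=O(\epsilon).
\]
In particular $|\gamma_j|\le2\tau^2/(1+\tau^2)+O(\epsilon)$, which stays away from one. The trace term in the second identity is then $O(|\Gamma_{ii}|)$, so $\alpha_j-\gamma_j^2=O(\epsilon)$. Together these give $(\gamma_j-1)(\gamma_j-r^2)=O(\epsilon)$, and hence $\gamma_j=r^2+O(\epsilon)$. Now
\[
1=(H\Gamma)_{ii}=\Gamma_{ii}\Big(1+\sum_{j\sim i}\frac{r_{ij}^2-\gamma_j}{1-r_{ij}^2}\Big)=\Gamma_{ii}\,(1+O(\epsilon)).
\]
For small $\epsilon$ this contradicts $|\Gamma_{ii}|\ge1/\epsilon$, which proves (\ref{minor}).

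Iterating (\ref{minor}) bounds $|\Delta_S|$ by $C^{|S|}$ times the supremum of $|\det H|$ over changes of the couplings on a set $T$ of at most $|S|$ edges. By (\ref{quad}), the supremum for a given $T$ is at most $C^{|T|}$ times the average over these couplings. Such changes alter $w$ by a factor of at most $C^{|T|}$. Summing over $T$ gives
\[
\int w\,|\Delta_S|\,d\theta\,dJ\le C^{|S|}\sum_{l\le|S|}\binom{dN}{l}K .
\]
Finally, $|t|+\eta\le\sqrt{1+\eta}\,|t+{\rm i}\sqrt\eta|$ and $\det(H+{\rm i}\sqrt\eta)=\sum_S({\rm i}\sqrt\eta)^{|S|}\Delta_S$. For $C\sqrt\eta\le1$ we obtain
\[
\frac{K_\eta}K\le(1+\eta)^{N/2}\sum_{k,l}\binom Nk\binom{dN}l(C\sqrt\eta)^{(k+l)/2}\le e^{C'\eta^{1/4}N}.\qquad\Box
\]

Changing one $\bar J_e$, one $\bar h_i$ or a bounded number of edges changes $\log K_\eta$ by at most a constant $C_\eta$. The usual martingale argument for pairings \cite{wormald}, with loops and multiple edges discarded, shows that $N^{-1}\log K_\eta$ concentrates around its mean. By Lemma 1 so does $N^{-1}\log K$. To prove the first part of Theorem 1, it is thus enough to assume that
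\beq
\E\log K=o(N)\quad\text{along a subsequence}
\label{zero}
\eeq
and to show that (i) and (ii) both fail. We pass to further subsequences freely. The words ``in the limit'' refer to convergence in law of the marked neighborhoods of finitely many independent uniform vertices $o,o',\dots$. These neighborhoods converge to $d$-regular trees.

We need two facts about $H$ on a tree. Let $\cC_{ij}$ be the product of the $r_e$ along the path from $i$ to $j$. This is the correlation matrix of a Markov chain on the tree, and one checks entry by entry that $H\cC=I$. For finitely supported vectors $a$ and $f$,
\beq
0\le(a-Hf)\cdot\cC(a-Hf)=a\cdot\cC a-2a\cdot f+f\cdot Hf .
\label{forms}
\eeq
Taking first $a=0$, and then optimizing over $f$, we get the inequalities of quadratic forms
\beq
H\ge0,\qquad 0\le\Gamma(\eta)\equiv(H+\eta)^{-1}\le\cC .
\label{tree}
\eeq
Next, let $H'-H$ be supported on a bounded set. We have $\tr f_\eta(H')-\tr f_\eta(H)=\int_0^1\tr[f_\eta'(H+s(H'-H))(H'-H)]\,ds$, which is continuous under local convergence. When both limits are Hessians on trees or forests, (\ref{tree}) gives
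\beq
\tr f_\eta(H')-\tr f_\eta(H)\ \longrightarrow\ \log\det\big[I+\Gamma(\eta)(H'-H)\big].
\label{ratio}
\eeq

We construct the equilibrium states by pinning, as in \cite{montanari,cop}. Draw $\sigma^*$ from $\mu$, and let the set $\cP$ contain each vertex independently with probability $t$. Let $S_R^N(t)$ be the mean entropy of the spins in the ball of radius $R$ around $o$, conditionally on the spins in $\cP$. It decreases in $t$. We may assume that it converges to a limit $S_R(t)$ for all $R$ and all rational $t>0$. Choose $t_N\to0$ so slowly that $S_R^N(t_N)\to S_R(0+)$ for all $R$. With $t=t_N$, define
\[
\nu=\mu(\,\cdot\,|\,\sigma_\cP=\sigma^*_\cP),\qquad \theta_i^0=\tanh^{-1}\nu(\sigma_i)\ \ (i\notin\cP),\qquad\theta_i^0=h_i\ \ (i\in\cP).
\]
Then $|\theta_i^0-h_i|\le C$. Parts (a) and (b) of the next lemma are a version of the decomposition in \cite{cop}. Part (c) is the diluted form of Plefka's condition \cite{plefka}, and its proof uses linear estimators in the manner of \cite{ekps}.

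\medskip\noindent{\bf Lemma 2.} {\it In the limit the following hold almost surely.

(a) Under $\nu$, the neighborhoods of $o,o',\dots$ are independent.

(b) On each of them $\nu$ is a Markov chain, and $\theta^0$ solves (\ref{E}).

(c) Define
\[
\kappa_t=\sup_a\frac{v_o\,(\cC a)_o^2}{a\cdot\cC a+|a|^2/t},
\]
the supremum being over finitely supported $a\ne0$. Then $\kappa_t\to0$ as $t\to0$, and $\Gamma_{oo}(\eta)\to1$ as $\eta\to0$.}
\medskip

\noindent{\it Proof.} Let $\cP'$ be an independent random set of fixed rational density $t$. Under $\nu$, the mean mutual information between the ball around $o$ and $\sigma_{\cP'}$ is asymptotically at most $S_R(0+)-S_R(2t)$. This vanishes as $t\to0$. Adding to $\cP'$ finitely many uniformly placed balls changes its law by $o(1)$ in total variation, because the number of balls contained in $\cP'$ concentrates. This proves (a).

Deleting finitely many couplings and fields multiplies $\mu$ by a factor that is bounded above and below in terms of the deleted values. Statements that hold in probability are therefore the same whether $\sigma^*$ is drawn before or after the deletion. Moreover, when uniform edges are cut their ends are asymptotically exchangeable, because with high probability every way of rejoining them gives a simple graph.

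Cut two uniform edges $12$ and $34$. By (a), the neighborhoods of $1$ and $3$ are independent in the pinned measure of the cut graph. By exchangeability so are those of $1$ and $2$. Restoring $34$ does not affect them, again by (a). In the limit, $\nu$ is thus a Gibbs measure on the tree that factorizes when any edge is cut. Such a measure is a Markov chain whose cavity fields obey (\ref{bp}). This proves (b).

For (c), use the estimator $X=t^{-1}\sum_{k\in\cP'}a_k(\sigma_k-m_k)/\sqrt{v_k}$. On averaging over the spins and over $\cP'$, its covariance with $\sigma_o$ is $\sqrt{v_o}\,(\cC a)_o$, and its second moment is at most $a\cdot\cC a+|a|^2/t$. By the Cauchy-Schwarz inequality, the ratio defining $\kappa_t$ is at most the mean square change of $m_o$ when the spins of $\cP'$ in a large ball are revealed. Pinsker's inequality gives $\E\kappa_t\le2[S_0(0+)-S_0(2t)]$. Since $\kappa_t$ is monotone in $t$, it tends to zero.

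Now take $a=e_o-Hf$, and let $f\to\Gamma(\eta)e_o$ in $\ell^2$. Then $(\cC a)_o\to1-\Gamma_{oo}$. By (\ref{forms}) and (\ref{tree}), the limits of $a\cdot\cC a$ and $|a|^2$ are at most $1$ and $\eta$. Hence $v_o(1-\Gamma_{oo}(\eta))^2\le2\kappa_\eta$. \hfill$\Box$
\medskip

We now compare these states with the measure that counts solutions. For an edge $e=ij$, let $y_i=\sum_{k\sim i,\,k\ne j}U_{ik}$, define $y_j$ likewise, and put $\zeta_e=(\theta_i,\theta_j,y_i,y_j,\bar J_e,\bar h_i,\bar h_j)$. Consider the probability
\beq
q(dJ\,|\,\zeta_e)\propto{\bf 1}\{|J-\bar J_e|\le\delta\}\;\frac{p(\theta_i-y_i-U_{ij}-\bar h_i)\;p(\theta_j-y_j-U_{ji}-\bar h_j)}{1-r^2}\;dJ ,
\label{q}
\eeq
in which $U_{ij}$, $U_{ji}$ and $r$ depend on $J$. The next lemma follows the principle that a maximizer of a Gibbs variational problem obeys the local Gibbs conditions \cite{lr}. Here we must also control the determinant, which is not local.

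\medskip\noindent{\bf Lemma 3.} {\it Assume (\ref{zero}). In the limit, with $\theta=\theta^0$, the conditional law of $J_e$ given $\zeta_e$ is $q$.}
\medskip

\noindent{\it Proof.} Let $\varrho(\theta,J)$ be any conditional density given $\cS$. By Jensen's inequality,
\beq
\Phi(\varrho)\equiv\E\log\frac{w\,e^{\tr f_\eta(H)}}{\varrho}\le\E\log K_\eta\le C\eta^{1/4}N+o(N).
\label{gibbs}
\eeq
We first show that a smoothed equilibrium state nearly attains this bound. By Lemma 2(b), we can choose $s=s_N\to0$ with $\E|E(\theta^0,J)-h|^2=o(s^2N)$. Let $\vartheta=\eta/2$, evaluate $A$ at $\theta^0$, and set
\[
\theta=\theta^0+sBZ,\qquad B=(A^TA+\vartheta^4)^{-1/2},
\]
where $Z$ is a standard Gaussian vector. Let $\varrho_0$ be the conditional density of $(\theta,J)$. The local limit is the same as for $\theta^0$. We have $\|AB\|\le1$ and $\|B\|\le\vartheta^{-2}$, so Taylor's formula gives $\E|E(\theta,J)-h|^2\le(1+o(1))s^2N$.

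In the next formula, differential entropies and mutual information are conditional on $(\cS,J)$. Since a Gaussian maximizes entropy at given variance,
\begin{align*}
\Ent(\theta)&\ge I(\theta;h)+\Ent(\theta\,|\,\theta^0,h)\\
&\ge\Big[N\Ent(p)-\frac N2\log(2\pi es^2)-o(N)\Big]+\Big[\frac N2\log(2\pi es^2)+\E\log\det B\Big].
\end{align*}
Also $\E\sum_i\log p(E_i-\bar h_i)=-N\Ent(p)+o(N)$, and $J$ has its prior law. Therefore
\[
\Phi(\varrho_0)\ge\E\,[\,\tr f_\eta(H)+\log\det B\,]-o(N),
\]
where $H$ may be evaluated at $\theta^0$. By the Cauchy-Binet formula, $\det(A^TA+\vartheta^4)=\sum_{|S|=|T|}\vartheta^{4|T|}A_{S,T}^2$, where $A_{S,T}$ is the minor with rows $S$ and columns $T$ deleted. From $A=V^{-1/2}HV^{1/2}$ we have $|A_{S,T}|\le|H_{S,T}|\prod_{j\in T}\cosh\theta_j^0$. It follows that
\[
\det(A^TA+\vartheta^4)\le\det(H^2+\vartheta^2)\prod_j\max(1,\vartheta\cosh\theta_j^0)^2 .
\]
As $\frac12\log(t^2+\vartheta^2)\le f_\eta(t)$, we conclude that
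\beq
\liminf_{\eta\to0}\,\liminf_N\,\Phi(\varrho_0)/N\ge0 .
\label{seed}
\eeq

Suppose that the lemma is false. By the variational formula for relative entropy, there is a bounded continuous $\varphi(J,\zeta)$ such that, in the limit, $\E[\varphi-\log q(e^\varphi|\zeta_e)]>0$. Give the edges independent uniform labels. Let $T_1$ be the matching formed by the edges whose label is smaller than all adjacent labels. Let $T_\epsilon$ keep each edge of $T_1$ with probability $\epsilon\le1/2$. Redraw the couplings in $T_\epsilon$ independently from $q$, keeping $\theta$ fixed, and call the resulting density $\varrho_\epsilon$. Inequality (\ref{gibbs}) applies conditionally on $T_\epsilon$, and we average it over $T_\epsilon$.

Write $w\,e^{\tr f_\eta(H)}=w_0\,e^{\Omega}$, with $w_0=w\prod_e(1-r_e^2)^{-1}$. Under $w_0$, the couplings of a matching are conditionally independent with laws $q$. Redrawing them therefore increases $\E\log(w_0/\varrho)$ by the relative entropy of their old conditional law with respect to $\prod q$. Testing this entropy against $\sum_{e\in T_\epsilon}\varphi(J_e,\zeta_e)$ shows that the gain is at least $c_1\epsilon N-o(N)$. The constant $c_1>0$ does not depend on $\eta$ or $\epsilon$.

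It remains to bound the change of $\Omega$. By (\ref{ratio}), replacing $r$ by $\tilde r$ on one edge $e=ij$ changes $\Omega$ in the limit by
\beq
\log\det\big[I+\Gamma_e(\eta)(\tilde H_e-H_e)\big]+\log\frac{1-\tilde r^2}{1-r^2}.
\label{loop}
\eeq
This expression vanishes if $\Gamma_e$ is replaced by $\cC_e=(I+H_e)^{-1}$. The determinant is bounded above by (\ref{tree}). It is also bounded below, because its inverse is the determinant for the reverse change. Hence (\ref{loop}) is at most $C(2-\Gamma_{ii}-\Gamma_{jj})$ in absolute value, uniformly in $\eta$.

The derivative of $\E\Omega$ with respect to $\epsilon$ is the sum of these single-edge changes over $e\in T_1$. Let $\Gamma^\epsilon$ be the resolvent after the redrawing, and recall that $\Gamma^\epsilon_{oo}(\eta)$ increases as $\eta$ decreases. For $\eta\le\eta_0$ we get
\[
\liminf_N\frac{\Phi(\varrho_\epsilon)-\Phi(\varrho_0)}{N}\ge\epsilon\Big(c_1-C\sup_{\epsilon'\le\epsilon}\E\big[1-\Gamma^{\epsilon'}_{oo}(\eta_0)\big]\Big).
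\]
At fixed $\eta_0$, the supremum tends to $\E[1-\Gamma_{oo}(\eta_0)]$ as $\epsilon\to0$. By Lemma 2(c) we can choose $\eta_0$, and then $\epsilon$, so that the right side is positive. Letting $\eta\to0$ contradicts (\ref{gibbs}) and (\ref{seed}). \hfill$\Box$
\medskip

The conditional law of $J_e$ can also be computed from the Boltzmann weights. Equating the two expressions gives back the standard cavity method.

\medskip\noindent{\bf Lemma 4.} {\it Assume (\ref{zero}). In the limit, $\nu$ and $\mu$ coincide on the neighborhoods of $o,o',\dots$. There is a random replica symmetric solution $\pi$ with the following property. Given $\pi$, the cavity fields entering any ball around $o$ are i.i.d.\ with law $\pi$, and the disorder in the ball is independent of them and has its original law.}
\medskip

\noindent{\it Proof.} Choose $M$ uniform edges, with ends $(1,2),\dots,(2M-1,2M)$. Delete their couplings and the fields at their ends. Denote the deleted triples by $D=(D_1,\dots,D_M)$, and their Boltzmann factor by $F_D=\prod_aF_{D_a}$.

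In the reduced model, let $\rho$ be the unpinned law of the $2M$ spins. By Lemma 2, their pinned law is in the limit a product $\rho_y$ with means $t_a=\tanh y_a$. These $y_a$ are the variables appearing in $\zeta_e$. Let $\Lambda$ be the limit law of $(\rho,y)$ when $\sigma^*$ is drawn from the reduced model. It is exchangeable, and $\E_\Lambda[\rho_y\,|\,\rho]=\rho$. When $\sigma^*$ is drawn from the original model, the joint law of $(\rho,y)$, $D$ and the barred part of $D$ is
\beq
\frac{\rho_y(F_D)}{\rho(F_D)}\ \Lambda(d\rho,dy)\times(\text{prior law of the deleted disorder}).
\label{reweight}
\eeq

Let $\rho'$ be the law of $(\sigma_1,\sigma_2)$ under $\rho$ reweighted by $F_{D_2}\cdots F_{D_M}$. Up to a factor independent of $D_1$, the ratio in (\ref{reweight}) equals $1/Q_J(\rho'/\rho_{y_1y_2})$, where $Q_J(\cdot)$ denotes expectation. Change variables from $D_1=(J,h_1,h_2)$ to $(J,\theta_1,\theta_2)$. The Jacobian is $(1-r^2)^{-1}$. So the conditional law of $J$ given $\zeta_e$ is proportional to $q(dJ|\zeta_e)$ times an average over $\rho'$ of $1/Q_J(\rho'/\rho_{y_1y_2})$, with weights that do not depend on $J$. By Lemma 3 this average is constant in $J$.

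At fixed $\theta_1,\theta_2$ we have $Q_J=\frac14(1+m_1\sigma_1+m_2\sigma_2+\chi\sigma_1\sigma_2)$, and $\chi$ increases strictly with $J$. Thus $Q_J(\rho'/\rho_{y_1y_2})$ is a positive affine function of $\chi$, with slope
\[
\frac{\rho'\big((\sigma_1-t_1)(\sigma_2-t_2)\big)}{(1-t_1^2)(1-t_2^2)} .
\]
Its reciprocal is strictly convex unless the slope vanishes. Since the average is constant, the slope is zero almost surely. That is,
\[
\rho\big(F_{D_2}\cdots F_{D_M}(\sigma_1-t_1)(\sigma_2-t_2)\big)=0 .
\]
The left side is analytic in $D_2,\dots,D_M$, and these variables have a density. So it vanishes also at $D_2=\dots=D_M=0$. Put $z_a=t_a-\rho(\sigma_a)$. By exchangeability, $\Lambda$-almost surely,
\[
\Cov_\rho(\sigma_a,\sigma_b)+z_az_b=0\qquad\text{for all }a\ne b .
\]
But $\E_\Lambda[z_az_b\,|\,\rho]=\Cov_\rho(\sigma_a,\sigma_b)$. Both terms therefore vanish, and at most one $z_a$ is nonzero.

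Two independent pinnings of the same system thus give vectors $y$ that differ in at most two coordinates. This almost sure statement holds in the original model as well, where the $M$ edges are exchangeable. The two pinnings therefore give different values of $\theta_o^0$ with probability at most $2/M$, and $M$ is arbitrary. By Lemma 2, $\theta^0$ and $J$ determine $\nu$ on the neighborhoods. Since $\mu$ is the average of $\nu$, the first assertion follows.

Now cut all edges leaving a ball around $o$, together with $M$ uniform edges. The spins at the outer ends of the former and at both ends of the latter become independent, with their cavity fields as fields. No pinning is needed any longer, so these fields are functions of the system outside the ball. They are exchangeable, and independent of the disorder in the ball and on the cut edges.

Let $M\to\infty$. By de Finetti's theorem these fields are i.i.d.\ given a random law $\pi$. This law is the limit of the empirical law of all the cavity fields of $G$, because the $M$ edges are uniform. An edge at $o$ is also uniform, so its cavity field has conditional law $\pi$. By (\ref{bp}), $\pi$ is a replica symmetric solution. \hfill$\Box$
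\medskip

\noindent{\it Proof of Theorem 1.} Assume (\ref{zero}). Lemmas 2(a) and 4 show that (i) fails. To treat (ii), we first examine the product (\ref{at}). The maps $u(J,\cdot)$ are bounded contractions, and $\log|u'|$ is uniformly Lipschitz in $x$. Changing $x_0$ therefore changes the product of all factors after the first by a bounded ratio. Let $\bar Y_n$ be the product started at $x_0=0$. For a large constant $L$,
\beq
c\,|\bar Y_n|\,{\bf 1}\{|x_0|\le L\}\le|Y_n|\le C\,|\bar Y_n| .
\label{distortion}
\eeq
Also $|x_m|\le L$ has conditional probability at least $1/2$ given $Y_m$. Hence $ca_ma_n\le a_{m+n}\le Ca_ma_n$. It follows that $\lambda(\pi)$ exists and that
\beq
c\lambda^n\le a_n\le C\lambda^n ,
\label{an}
\eeq
with constants uniform in $\pi$ and in $0\le\delta\le1$.

Condition on the solution $\pi$ of Lemma 4, and suppose that $\lambda=\lambda(\pi)>1$. Keep $d-1$ of the branches at $o$. For a descendant $k$ of $j$, let $Y_{jk}$ be the product of the derivatives $u'$ from $k$ up to $j$. Then $\Cov(\sigma_j,\sigma_k)=v_jY_{jk}$. In the definition of $\kappa_t$, take the vector $a$ with entries $\sqrt{v_k}\,Y_{ok}$ on generation $n$ and zero elsewhere. Since $h_o$ is independent of the $Y_{ok}$,
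\[
\E\sqrt{v_o}\,(\cC a)_o=\E\,v_o\sum_kY_{ok}^2\ge c\lambda^n,\qquad\E|a|^2\le C\lambda^n .
\]
A pair $k,l$ with last common ancestor $j$ contributes $v_jY_{oj}^2Y_{jk}^2Y_{jl}^2$ to $a\cdot\cC a$. After bounding $Y_{oj}$ by (\ref{distortion}), the three products are independent. Hence $\E\,a\cdot\cC a\le C\sum_{m\le n}\lambda^{m+2(n-m)}\le C_\lambda\lambda^{2n}$. Applying the Cauchy-Schwarz inequality and letting $n\to\infty$, we get $\E\kappa_t\ge c_\lambda>0$ for all $t>0$. As $\kappa_t\le1$, this contradicts Lemma 2(c). So $\lambda(\pi)\le1$ almost surely, and (ii) fails. This proves the first part of the theorem.

For the last part, suppose that solutions with $\lambda\le1$ exist along a sequence $\delta\to0$. By (\ref{an}), a weak limit $\pi$ is a solution for $\delta=0$ with $\sup_na_n<\infty$. It is symmetric and has bounded support. It is not concentrated at zero, since in that case $a_n=[(d-1)\E\tanh^2\bar J]^n$ would diverge.

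Put i.i.d.\ fields with law $\pi$ on the leaves of a $(d-1)$-ary tree of depth $n$. Condition on the couplings and on the moduli of these fields. The field $x$ at the root is then an odd function of uniform signs. For a function $x$ of uniform signs, Talagrand's inequality \cite{talagrand} states that
\[
\mathrm{Var}\,x\le C\sum_k\frac{\|\partial_kx\|_2^2}{1+\log(\|\partial_kx\|_2/\|\partial_kx\|_1)},
\]
where $\partial_kx$ is the change caused by flipping sign $k$. For any $M>1$, each summand is at most $\|\partial_kx\|_2^2/\log M+M^2\|\partial_kx\|_1^2$. By (\ref{distortion}), $|\partial_kx|\le C|Y_n|$, where $Y_n$ is taken along the path from leaf $k$.

Flipping all the leaves that feed $s_j$ flips $s_j$. Let $\E_\pm$ be the average over the signs of $s_1,\dots,s_n$, and let $\alpha=\E_\pm|Y_n|/(\E_\pm Y_n^2)^{1/2}$. Jensen's inequality gives
\beq
\int x^2\,d\pi\le\frac{Ca_n}{\log M}+CM^2(d-1)^n\,\E[\alpha^2Y_n^2].
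\label{tal}
\eeq
We show that the last term tends to zero. Letting $n\to\infty$ and then $M\to\infty$ will give the contradiction $\int x^2d\pi=0$.

The number $\alpha$ is the Hellinger affinity between the uniform law of the signs and the same law tilted by $Y_n^2$. Choose $c_0>0$ so that $|J_j|,|s_j|\ge c_0$ has positive probability. Divide the path into blocks of length $\ell$, and call a block good if this holds at all of its steps.

In a good block, given the earlier signs, compare two patterns. In the first, each $s_j$ has the sign of $u(J_j,x_{j-1})$. In the second, each has the opposite sign. By induction $|x_j|$ is at least as large in the first pattern, and from the second step on it is larger by a positive constant. The ratio $|u'(J,x)/\tanh J|$ decreases strictly in $|x|$, uniformly in $J$. The products over the block therefore differ by a factor of at least $e^{c(\ell-2)}$, while the later factors differ by a bounded ratio.

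For a large fixed $\ell$, the tilted conditional probabilities of the two patterns thus differ by a factor of at least two. Each good block then multiplies the bound on $\alpha$ by a constant smaller than one. Finally, when the law of the whole chain is tilted by $Y_n^2$, each block is good with conditional probability bounded below, again by (\ref{distortion}). Hence $\E[\alpha^2Y_n^2]=o(\E Y_n^2)$, as required. \hfill$\Box$
\medskip

We turn to the generalized cavity equation. Let $\cL_N$ be the empirical law of a marked graph seen from a uniform root. We use the following result \cite{ldp}. For a uniform $d$-regular graph with i.i.d.\ vertex and edge marks from finite sets, $\cL_N$ obeys a large deviation principle at speed $N$ in the local weak topology. The rate function $\mathcal I$ has compact level sets, and it is infinite unless the law is carried by trees. The same holds for real marks, since $\cL_N$ is exponentially tight and rounding and truncating the marks is an exponentially good approximation \cite{dz}.

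\medskip\noindent{\it Proof of Theorem 2.} Take as marks i.i.d.\ $\theta_i$ with density $\bar p$ and i.i.d.\ $J_e$ with law $P$. Then
\[
\E K_\eta=\E\,e^{N\cL_N(F_\eta)},\qquad F_\eta=\log\frac{\bar p(E_o)}{\bar p(\theta_o)}+f_\eta(H)_{oo},
\]
and $F_\eta$ is bounded and continuous. By Varadhan's lemma and Lemma 1, $\Sigma$ exists and
\beq
\Sigma=\lim_{\eta\to0}\Sigma_\eta,\qquad\Sigma_\eta=\max_\cL\,[\,\cL(F_\eta)-\mathcal I(\cL)\,].
\label{var}
\eeq

Fix $\eta$ and a maximizer $\cL^*$. Choose a convergence-determining sequence of continuous functions $\varphi_n$, with $|\varphi_n|\le1$ and $\varphi_n$ depending only on the ball of radius $n$. Put $\Xi(\cL)=\sum_n(2d)^{-n}[\cL(\varphi_n)-\cL^*(\varphi_n)]^2$. Give a marked graph the weight $\exp N[\cL_N(F_\eta)-\Xi(\cL_N)]$, and let $W_N$ be the mean weight. Then $N^{-1}\log W_N\to\Sigma_\eta$, and $\cL_N\to\cL^*$ under the weighted law. Adding or removing a bounded number of edges and vertices changes $N\Xi(\cL_N)$ by $o(1)$ when $\cL_N\to\cL^*$.

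To a site $i$ with a missing edge, associate the datum $a=(\theta,\ell,b)$. Here $\ell=E_i$ and $b=1-\Gamma_{ii}(\eta)$ are computed on the tree without that edge. By (\ref{tree}) and the bound on $\|H\|$, we have $0\le b\le1-c$. By (\ref{ratio}), joining two distant cavities multiplies the weight asymptotically by
\[
z_e=\frac{\bar p(\ell-U(J;\theta,\theta'))}{\bar p(\ell)}\;\frac{\bar p(\ell'-U(J;\theta',\theta))}{\bar p(\ell')}\;\frac{1-r^2bb'}{1-r^2}.
\]
By a Schur complement, joining $n$ cavities to a new site multiplies it by
\[
z_n=\frac{\bar p(\ell)}{\bar p(\theta)}\;\frac1{1-b}\;\prod_{k=1}^n\frac{\bar p(\ell_k-U(J_k;\theta_k,\theta))}{\bar p(\ell_k)}\;\frac{1-r_k^2b_k}{1-r_k^2}.
\]
In this formula $a=(\theta,\ell,b)$ is the datum of the new site: $\ell=\theta-\sum_kU(J_k;\theta,\theta_k)$, and $b$ is given by (\ref{b}) with $\eta$ added to the right side. These factors are bounded above and below, uniformly in $\eta$. Joining the last cavity separately gives
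\beq
z_d=z_{d-1}\;z_e(a,a_d,J_d),
\label{factor}
\eeq
where $a$ is now the datum produced by the first $d-1$ cavities.

From the weighted graph, remove a fixed number of uniform directed edges and of uniform vertices, and number the cavities. With probability $1-o(1)$, the remainder has empirical law close to $\cL^*$, and its cavities have disjoint tree neighborhoods of slowly diverging radius. This property does not depend on the numbering. For such a remainder, every numbering and every value of the removed marks is admissible. The weight is that of the remainder times the product of the factors $z_e$ and $z_d$, up to $1+o(1)$.

Divide the limit law of the data by this product, and normalize. In the resulting law the cavity data are exchangeable, and the removed marks are independent of them and have their prior law. Data belonging to different removed pieces are also independent, because $\cL_N\to\cL^*$. Apply this to two edges and one vertex. Exchanging ends of the two edges shows that the two ends of one edge are independent. So one datum is independent of all the others, and by exchangeability the data are i.i.d., with some law $\psi$. Under $\cL^*$, an edge and a star therefore have the laws
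\[
\frac{z_e}{Z_e}\;\psi\otimes\psi\otimes P\qquad\text{and}\qquad\frac{z_d}{Z_v}\;\bar p(\theta)d\theta\otimes(P\otimes\psi)^{\otimes d},
\]
where $Z_e$ and $Z_v$ are the normalizations. The first law is a marginal of the second. By (\ref{factor}),
\beq
(Z_v/Z_e)\,\psi=\text{the image of }\ z_{d-1}\;\bar p(\theta)d\theta\otimes(P\otimes\psi)^{\otimes(d-1)}\ \text{ under }a .
\label{psi}
\eeq

Removing $d$ edges from a graph of size $N$ leaves the same kind of remainder as removing the last two vertices from a graph of size $N+2$. Let $n_N$ be the number of $d$-regular graphs of size $N$. Computing the total weight of the remainders in both ways gives
\[
n_N\,W_N\,(dN)^d\,Z_e^{-d}\sim n_{N+2}\,W_{N+2}\,(d!)^2\,Z_v^{-2}.
\]
Since $n_N\sim e^{-(d^2-1)/4}(dN-1)!!/(d!)^N$ \cite{wormald}, we get $W_{N+2}/W_N\to Z_v^2/Z_e^d$. Hence $\Sigma_\eta=\log Z_v-\frac d2\log Z_e$.

By (\ref{psi}), the density of $\theta$ under $\psi$ is at most $C\bar p$, and $\ell-\theta$ is bounded. The laws $\psi$ are thus tight as $\eta\to0$. A limit point satisfies (\ref{psi}) with $\eta=0$, and it satisfies (\ref{sigma}). Define
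\[
\Psi(d\theta,db\,|\,y)=\int_\ell\frac{\bar p(\ell-y)}{\bar p(\ell)}\;\psi(d\theta,d\ell,db).
\]
Multiplying (\ref{psi}) by $\bar p(\ell-y)/\bar p(\ell)$ and integrating out $\ell$ gives (\ref{cavity}). The two normalizations become those defined through (\ref{M}) and (\ref{Ze}).

Finally, let $\Psi$ be any solution of (\ref{cavity}) that satisfies (\ref{ward}). Let $n(\theta,y)$ be the density of $\theta$, and let $\gamma(\theta,y)\in(0,1]$ be the conditional mean of $1-b$. By (\ref{cavity}), both functions are continuous and positive. The integrands of $Z_e$ and $Z_v$ are affine in the variable $b$ of each cavity, so we may replace it by $1-\gamma$.

Put $F(\theta,y)=\int_{-\infty}^\theta n(\theta',y)\,d\theta'$. The Ward identity gives $F(\infty,y)=1$ and $\partial_yF=-\gamma n$. For $0<\alpha<1$, the level curve $F=\alpha$ can therefore be written $\theta=y+X_\alpha(y)$, with $-1<X_\alpha'\le0$.

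For $Z_e$, use the variables $\alpha=F(\theta,U(J;\theta,\theta'))$ and $\alpha'=F(\theta',U(J;\theta',\theta))$. Their Jacobian is $nn'\det[I+\mathrm{diag}(\gamma,\gamma')H_e]$, which is exactly the integrand of (\ref{Ze}). The map is a bijection onto $(0,1)^2$, because the system $y=u(J,X_{\alpha'}(y'))$, $y'=u(J,X_\alpha(y))$ is a contraction. Hence $Z_e=1$.

For $Z_v$, use $h=\theta-\sum_kU(J_k;\theta,\theta_k)$ and $\alpha_k=F(\theta_k,U(J_k;\theta_k,\theta))$. By the same Schur complement as before, the integrand becomes $\bar p(h)\,dh\prod_kd\alpha_k\,P(dJ_k)$. Given $\theta$ and $\alpha_k$, the cavity field $x$ from the center to $k$ solves
\[
\theta=x+u\big(J_k,X_{\alpha_k}(u(J_k,x))\big).
\]
The last term is $U(J_k;\theta,\theta_k)$, and its derivative in $x$ lies in $[-\tau^2,0]$. So $x$ is unique, and at fixed $\alpha_k$ this term is a bounded non-increasing function of $\theta$. Thus $h$ increases with $\theta$ from $-\infty$ to $\infty$. The change of variables is a bijection onto $\mathbb R\times(0,1)^d$, and $Z_v=1$. Under (i) or (ii) we have $\Sigma>0$ by Theorem 1, which completes the proof. \hfill$\Box$
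\medskip

We have shown that, on random regular graphs and after an average over arbitrarily weak noise, replica symmetry breaking forces an exponential number of exact Bethe states. Their annealed complexity is given by a cavity equation for the density of states in a field. That density cannot obey the Ward identity, because the identity makes the complexity vanish.

Three questions are left open. Our constant $c$ depends on $\delta$, so we have not shown that a typical sample has exponentially many states without any averaging. We count all stationary points, and not only the minima. Lastly, (\ref{cavity}) may have several solutions, and we identify the relevant value only through the variational formula (\ref{var}).

\end{document}
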